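# Tight Noise–Randomness–Query Trade-offs for Zeroth-Order Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Ji et al. (2019) showed that coordinate-wise gradient estimators remove the random directions from zeroth-order variance reduction at no cost in function queries. We show that there is a cost in precision, and we determine it. Suppose that function values carry adversarial errors of size $\nu$, each probe is drawn with $r$ random bits, and $Q$ queries are allowed. The largest $\nu$ under which one can reach $\|\nabla f\|^2\le\epsilon$ for an $L$-smooth finite sum on $\mathbb R^d$ is
$$\Theta\Big(\frac{\epsilon}{Ld}\sqrt{\min\{d,\log Q\}\cdot\min\{d,\,r+\log Q\}}\Big).$$
This holds up to constant factors for every $r$ and every budget polynomially above the query complexity of ZO-SPIDER-Coord. The lower bound covers adaptive algorithms and uses the difference of two random translates of a smoothed squared distance. We also show that rotating the coordinates with $r\le d$ random signs multiplies the noise tolerance of ZO-SPIDER-Coord by $\Omega(\sqrt r)$ and preserves its query complexity. Matching the case $r=d$ without random directions takes $\exp(\Theta(\sqrt d))$ queries.

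## 1 Introduction

Zeroth-order methods are used when an objective is available only through a simulator or another black box. We consider the finite-sum problem
$$\min_{x\in\mathbb R^d} f(x):=\frac1n\sum_{i=1}^n f_i(x)\tag{1}$$
with smooth, possibly nonconvex components, and seek a point with $\|\nabla f(x)\|^2\le\epsilon$.

ZO-SGD (Ghadimi & Lan, 2013) uses $O(d/\epsilon^2)$ function queries. SPIDER-SZO (Fang et al., 2018) lowers this to $O(\min\{d\sqrt n/\epsilon,\,d/\epsilon^{3/2}\})$ using Gaussian directions. Ji et al. (2019) treated the number of Gaussian variables as a resource in its own right. Their algorithm ZO-SPIDER-Coord probes only along coordinate axes and attains the same query bound.

These guarantees assume exact values. Rounding and inexact solvers produce errors that repeated evaluation cannot average out. This raises two questions.

- **Q1.** Does removing random directions reduce the error that an algorithm can tolerate? If so, can a better deterministic probing rule avoid the loss?
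- **Q2.** How much tolerance does a given number of random bits provide, and can it be obtained at the query complexity of ZO-SPIDER-Coord?

We answer both in terms of
$$q=\min\{d,\log(Q+1)\},\qquad s=\min\{d,\,r+\log(Q+1)\}.\tag{2}$$

**Table 1.** Noise tolerances proved in this paper. $Q_0$ is the query complexity of ZO-SPIDER-Coord, defined in (3), and $\gamma\in(0,1]$ is fixed.

| Algorithm | Bits per probe | Queries | Tolerance, in units of $\epsilon/(Ld)$ |
|---|---|---|---|
| ZO-SPIDER-Coord (Ji et al., 2019) | $0$ | $O(Q_0)$ | $\Theta(1)$ |
| ZO-SPIDER-Had | $1\le r\le d$ | $O(Q_0)$ | $\Omega(\sqrt r)$ |
| ZO-SPIDER-Fit | $r$ | $Q\ge Q_0^{1+\gamma}$ | $\Omega(\sqrt{sq})$ |
| Every algorithm | $r$ | $Q$ | $O(\sqrt{sq})$ |

### 1.1 Summary of Contributions

For Q1, we show that ZO-SVRG-Coord, ZO-SVRG-Coord-Rand and ZO-SPIDER-Coord all fail at noise level $4\epsilon/(Ld)$. We then prove that no algorithm tolerates more than $O(\epsilon\sqrt{sq}/(Ld))$. With polynomially many queries, deterministic probes therefore gain at most a logarithm over coordinate differences.

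For Q2, we give two replacements for the coordinate-wise estimator. The first keeps the query complexity of ZO-SPIDER-Coord and has optimal tolerance up to a logarithm. The second spends more queries and meets the lower bound up to a constant. We also show when one seed can serve the whole run.

### 1.2 Related Work

**Optimization with adversarial errors.** The closest earlier results are those of Singer & Vondrák (2015) and Risteski & Li (2016) for convex minimization, and of Jin et al. (2018) for second-order stationary points. They bound the noise that polynomially many queries can tolerate when randomness is unlimited. Their lower bounds hide a random perturbation by concentration of measure, as we do when $s$ is of order $d$. Loginov et al. (2026) study admissible noise for highly smooth functions. We know of no published bound that interpolates in the number of random bits.

**Gradient estimators.** The standard squared-error bound for differences along $d$ orthonormal directions is $O(dL\nu)$ (Berahas et al., 2022; 2026). The tolerance $\epsilon/(L\sqrt d)$ for unlimited randomness is the one suggested by the bias of randomized smoothing, and we do not claim that exponent as new. Sign probes are due to Spall (1992). Randomized Hadamard matrices (Ailon & Chazelle, 2009) were used for gradient estimation by Choromanski et al. (2018).

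**Lower bounds with exact values.** Xia & Yuan (2026) prove joint lower bounds in dimension and accuracy, and Peng et al. (2026) study the query cost of determinism. With exact values, deterministic finite differences already have polynomial complexity. Under noise, the separation becomes superpolynomial.

**Notations.** Norms are Euclidean and logarithms are natural. The letters $c,C$ denote positive absolute constants that may change between occurrences.

## 2 Lower Bounds on Noise Tolerance

### 2.1 Oracle Model

**Assumption 1.** Each $\nabla f_i$ is $L$-Lipschitz, $f(0)-\inf f\le\Delta$, and $\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\sigma^2$ for all $x$, where $\sigma\in(0,\infty]$.

We write
$$K=\frac{L\Delta}{\epsilon},\qquad B=\min\Big\{n,\Big\lceil\frac{36\sigma^2}{\epsilon}\Big\rceil\Big\},\qquad Q_0=d\big(B+\sqrt B\,K\big).\tag{3}$$
Throughout, $K$ exceeds a sufficiently large absolute constant, and $Q\ge2$ and $r\ge0$ are integers.

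A query $(i,x)$ returns $\tilde f_i(x)$, where the $\tilde f_i$ are fixed Borel functions with $|\tilde f_i-f_i|\le\nu$ everywhere. Queries may be adaptive. An algorithm **tolerates** $\nu$ if, for every such oracle and every instance satisfying Assumption 1, its output obeys $\|\nabla f(\hat x)\|^2\le\epsilon$ with probability at least $2/3$.

The next definition counts the randomness in the probe locations and leaves the sampling of components free.

**Definition 1.** Run an algorithm with every query answered by $0$. It is an **$r$-bit algorithm** if, for each $j$, the $j$-th query point of this run lies in a fixed set of at most $2^r$ points, and so does the output. Let $\nu^*(r,Q)$ be the supremum of the levels tolerated by $r$-bit algorithms that make at most $Q$ queries.

Every algorithm that tosses at most $r$ coins in total qualifies. So does a method that draws each probe direction from $r$ fresh bits and does not move while all observed values are zero. ZO-SPIDER-Coord is a $0$-bit algorithm. The breadth of this class strengthens the lower bound. Our algorithms do not exploit it: on every input they draw at most $r$ direction bits per gradient estimate.

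### 2.2 An Example for Coordinate-wise Estimators

**Proposition 1.** Started at $0$, none of ZO-SVRG-Coord, ZO-SVRG-Coord-Rand and ZO-SPIDER-Coord, as specified by Ji et al. (2019), tolerates $\nu=4\epsilon/(Ld)$. This holds for all stepsizes, batch sizes and smoothing parameters.

The example has a large gradient at $0$ but nearly vanishes on the coordinate axes. A general lower bound needs such a function for an arbitrary set of possible probes.

### 2.3 Lower Bound for General Algorithms

**Lemma 1.** Let $1\le s\le d$ and let $Z\subseteq\mathbb R^d$ be nonempty. Assume $|Z|\le e^s$ unless $s=d$. There is a random function $p:\mathbb R^d\to\mathbb R$, with the same law as $-p$, such that:

1. $\nabla p$ is $18$-Lipschitz and $|p|\le d$.
2. $\mathbb P(|p(z)|>46\lambda\sqrt s)\le2e^{-\lambda^2}$ for all $z\in Z$ and $\lambda>0$.
3. $\mathbb P(\|\nabla p(z)\|\ge\sqrt d/100)\ge0.95$ for all $z\in Z$.

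The construction starts from
$$p_g(x)=\Psi(x+g)-\Psi(x-g),$$
where $g$ is Gaussian and $\Psi$ is a regularization of $\frac12\operatorname{dist}(\cdot,Z)^2$ in the manner of Lasry & Lions (1986). At $z\in Z$, the gradients $\nabla\Psi(z\pm g)$ are within $O(\sqrt s)$ of $\pm g$. Their difference is the gradient of $p_g$ in $x$, which is large. Their sum is its gradient in $g$, which is small. Since $p_g(z)$ is odd in $g$, Gaussian concentration makes its value small.

**Theorem 1.** For all $r$ and $Q$,
$$\nu^*(r,Q)\le C\,\frac{\epsilon\sqrt{sq}}{Ld}.$$
The hard instance has identical components. If the algorithm tosses at most $r$ coins in total, the instance can also be taken $L/4$-strongly convex.

The two factors have different origins. The factor $\sqrt s$ accounts for all the points that the algorithm might query. The factor $\sqrt q$ accounts for those queried in one run.

## 3 Noise-Tolerant SPIDER Algorithms

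### 3.1 ZO-SPIDER-Had and ZO-SPIDER-Fit Algorithms

For a unit vector $w$ and $\delta>0$, let
$$D_w\tilde f_i(x)=\frac{\tilde f_i(x+\delta w)-\tilde f_i(x-\delta w)}{2\delta}.$$
Both estimators below use a uniform sign vector $u\in\{\pm1\}^k$. For $k=1$ their values do not depend on $u$, so we fix $u=1$ and toss no coin.

**Hadamard estimator.** Let $k$ be the largest power of two not exceeding $\max\{1,\min\{r,d\}\}$. Add dummy coordinates so that the dimension $d'\le2d$ is a multiple of $k$, and split the coordinates into blocks of size $k$. For each block and each row $h$ of the $k\times k$ Hadamard matrix, form the vector with entries $u_jh_j/\sqrt k$ on that block and zeros elsewhere. These vectors form an orthonormal basis $W(u)$. Set
$$G_i(x,u)=\sum_{w\in W(u)}D_w\tilde f_i(x)\,w,\tag{4}$$
and discard the dummy coordinates. For $k=1$ this is the coordinate-wise estimator.

**Fitted estimator.** Given $\theta\in(0,1]$, put
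$$k=\max\{1,\min\{r,d\}\},\qquad \tau=\max\{1,\theta q\},\qquad M=\lceil de^{3\tau}\log(21d)\rceil.$$
Fix linear isometries $A_1,\dots,A_M:\mathbb R^k\to\mathbb R^d$, and let $w_j=A_ju/\sqrt k$. Set
$$G_i(x,u)=\arg\min_{v\in\mathbb R^d}\ \max_{j\le M}\big|\langle v,w_j\rangle-D_{w_j}\tilde f_i(x)\big|,\tag{5}$$
taking the minimizer of least norm.

**Lemma 2.** The estimator (4) uses at most $4d$ queries and satisfies
$$\mathbb E_u\|G_i(x,u)-\nabla f_i(x)\|^2\le\frac{16dL^2\delta^2}{k}+\frac{4d\nu^2}{\delta^2}.$$

**Lemma 3.** The estimator (5) uses $2M$ queries. If $M\le Q$, the isometries can be chosen, independently of the instance, so that
$$\mathbb E_u\|G_i(x,u)-\nabla f_i(x)\|^2\le\frac{Cd}{\theta}\Big(\frac{L^2\delta^2}{s}+\frac{\nu^2}{q\delta^2}\Big).$$

Thus random bits reduce the truncation error, while additional queries also reduce the effect of the noise.

We insert these estimators into the SARAH/SPIDER recursion (Nguyen et al., 2017; Fang et al., 2018), with the constant stepsize used by Ji et al. (2019).

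> **Algorithm 1.** ZO-SPIDER-Had uses (4), and ZO-SPIDER-Fit uses (5).
>
> Set $x_0=0$, $b=\lceil\sqrt B\rceil$ and $T=\lceil72K\rceil$. For $t=0,\dots,T-1$:
>
> 1. If $b$ divides $t$, draw $B$ indices without replacement, each with an independent $u$. Let $v_t$ be the average of $G_i(x_t,u)$.
> 2. Otherwise draw $b$ independent uniform pairs $(i,u)$. Let $v_t$ be $v_{t-1}$ plus the average of $G_i(x_t,u)-G_i(x_{t-1},u)$.
> 3. Set $x_{t+1}=x_t-v_t/(4L)$.
>
> Output a uniformly chosen point among $x_0,\dots,x_{T-1}$.

### 3.2 Convergence and Complexity Analysis

The analysis needs only a mean-square error bound. In particular, it applies to the nonlinear estimator (5).

**Theorem 2.** Suppose that $G_i$ uses $N$ queries and that $\mathbb E_u\|G_i(x,u)-\nabla f_i(x)\|^2\le\epsilon/162$ for all $i,x$. Then Algorithm 1 uses $O(NQ_0/d)$ queries and satisfies $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon/3$.

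**Corollary 1.** With a suitable $\delta$, ZO-SPIDER-Had is an $r$-bit algorithm that uses $O(Q_0)$ queries and tolerates $\nu=\epsilon\sqrt k/(3240Ld)$.

With Proposition 1, the case $k=1$ shows that ZO-SPIDER-Coord has tolerance $\Theta(\epsilon/(Ld))$. By Theorem 1, the tolerance of ZO-SPIDER-Had is optimal at its budget up to a factor $O(\log Q_0)$. The fitted estimator gives our main result.

**Corollary 2 (Tight trade-off).** For each $\gamma\in(0,1]$ there is $K_\gamma$ such that, whenever $K\ge K_\gamma$ and $Q\ge Q_0^{1+\gamma}$, every $r\ge0$ satisfies
$$c\gamma\,\frac{\epsilon\sqrt{sq}}{Ld}\ \le\ \nu^*(r,Q)\ \le\ C\,\frac{\epsilon\sqrt{sq}}{Ld}.$$

For example, fix all parameters except $d$, let $d\to\infty$, and take $\nu=\epsilon/(5000L\sqrt d)$. Theorem 1 and Corollaries 1 and 2 give the following.

- ZO-SPIDER-Had with $r=d$ succeeds with $O(d)$ queries.
- For $0$-bit algorithms, $\exp(\Theta(\sqrt d))$ queries are necessary and sufficient.
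- With $d^3$ queries, $\Theta(d/\log d)$ bits per probe are necessary and sufficient.

### 3.3 A Single Seed for the Whole Run

Reusing $u$ directly is unsafe, because later iterates depend on it. The randomly shifted rounding of Saks & Zhou (1999) removes this dependence with high probability.

**Theorem 3.** Let $Q\ge(ndK)^8$, and suppose that $r\ge CK\log(dK)$ or $r=O(\log Q)$. Among algorithms that make at most $Q$ queries and toss at most $r$ coins in total, the optimal tolerance is $\Theta(\epsilon\sqrt{sq}/(Ld))$.

For bounded $K$, these two ranges cover every $r$.

## 4 Conclusion

Replacing random directions by coordinate directions costs a factor $\sqrt d$ in noise tolerance, and $r\le d$ random signs recover a factor $\sqrt r$. Corollary 2 determines the trade-off up to constants.

Two ranges remain unresolved. For budgets $Q_0^{1+o(1)}$, our bounds differ by at most a logarithmic factor. When all coins are counted, we do not know whether Theorem 1 is tight for $\log Q\ll r\ll K\log(dK)$.

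# Supplementary Materials: Technical Proofs

We use two standard facts (Boucheron et al., 2013, Theorems 3.1, 5.6 and 6.7).

**(F1)** If $g\sim N(0,I)$ and $\phi$ is $a$-Lipschitz, then $\mathbb P(|\phi(g)-\mathbb E\phi(g)|>\lambda)\le2e^{-\lambda^2/(2a^2)}$.

**(F2)** Let $u$ be uniform on $\{\pm1\}^k$, and let $u^j$ be $u$ with its $j$-th sign flipped. If $\sum_j(\phi(u)-\phi(u^j))^2\le v$ for every $u$, then $\operatorname{Var}\phi\le v/4$ and $\mathbb P(|\phi-\mathbb E\phi|>\lambda)\le2e^{-\lambda^2/(2v)}$.

## A Proofs for the Lower Bounds

### A.1 Proof of Proposition 1

Let every component equal
$$f(x)=\frac{4\epsilon}{Ld}\sum_{j=1}^d\sin\Big(\frac{L\sqrt d}{2\sqrt\epsilon}\,x_j\Big).$$
Its gradient is $L$-Lipschitz, its gap is $4\epsilon/L\le\Delta$, and $\|\nabla f(0)\|^2=4\epsilon$. On the coordinate axes $|f|\le4\epsilon/(Ld)$, so the oracle may return $0$ there and $f$ elsewhere.

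Every coordinate-wise estimate at $0$ is then zero. While the iterate stays at $0$, the inner-loop correction of each of the three algorithms is a difference of two identical terms. By induction, none of them moves. ∎

### A.2 Auxiliary Lemma

Let $Z$ be finite and nonempty. For a probability vector $\pi$ on $Z$, write $m_\pi=\sum_z\pi_zz$. Define
$$\Psi(y)=\min_\pi\Big\{\frac12\|y-m_\pi\|^2+\frac14\sum_{z\in Z}\pi_z\|z-m_\pi\|^2\Big\}.\tag{6}$$

**Lemma 4.** The function $\Psi$ has a $1$-Lipschitz gradient. If $z\in Z$, $\Lambda\ge0$, and $\langle g,z'-z\rangle\le\Lambda\|z'-z\|$ for all $z'\in Z$, then
$$\|\nabla\Psi(z+g)-g\|\le2\Lambda.$$

*Proof.* Let $V(m)=\min\{\sum_z\pi_z\|z\|^2:m_\pi=m\}$, with value $+\infty$ outside the convex hull of $Z$. This function is closed and convex. Hence $J(m)=(V(m)+\|m\|^2)/4$ is $\frac12$-strongly convex. Expanding (6) gives
$$\Psi(y)=\tfrac12\|y\|^2-\max_m\{\langle y,m\rangle-J(m)\}.$$
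The maximizer $m(y)$ is unique, so $\nabla\Psi(y)=y-m(y)$. Since $y\in\partial J(m(y))$, strong convexity gives
$$\langle y-y',m(y)-m(y')\rangle\ge\tfrac12\|m(y)-m(y')\|^2.$$
Expanding the square now yields $\|\nabla\Psi(y)-\nabla\Psi(y')\|^2\le\|y-y'\|^2$.

Next let $\pi$ attain (6) at $y=z+g$, so that $m_\pi=m(y)$. Put
$$a=\|m_\pi-z\|,\qquad \beta=\Big(\sum_{z'}\pi_{z'}\|z'-z\|^2\Big)^{1/2}.$$
The sum in (6) equals $\beta^2-a^2$. Comparing $\pi$ with the point mass at $z$ gives
$$\frac{a^2}2+\frac{\beta^2-a^2}4\le\langle g,m_\pi-z\rangle\le\Lambda\sum_{z'}\pi_{z'}\|z'-z\|\le\Lambda\beta.$$
Thus $a^2/4\le\Lambda\beta-\beta^2/4\le\Lambda^2$. Finally, $\nabla\Psi(z+g)-g=z-m_\pi$ has norm $a$. ∎

### A.3 Proof of Lemma 1

**Case 1: $s\ge d/1024$.** Let $p(x)=\sum_j\sin(x_j+\varphi_j)$, with independent uniform phases $\varphi_j$. The law of $p$ is symmetric, and item 1 holds. Hoeffding's inequality gives $\mathbb P(|p(z)|>a)\le2e^{-a^2/(2d)}$. This implies item 2, because $46^2>2048$.

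Each event $|\cos(z_j+\varphi_j)|<1/50$ has probability at most $1/50$. By Markov's inequality, with probability at least $0.96$ fewer than $d/2$ of them occur. In that case $\|\nabla p(z)\|^2\ge d/5000$, which proves item 3.

**Case 2: $s<d/1024$.** Now $|Z|\le e^s$ and $d>1024$. Define the closed, convex, symmetric set
$$\mathcal C=\big\{g:\ \|g\|\le2\sqrt d,\ \ |\langle g,z-z'\rangle|\le4\sqrt s\,\|z-z'\|\ \text{ for all }z,z'\in Z\big\}.$$
Let $g\sim N(0,I_d)$. The pair constraints fail with total probability at most $(e^{2s}/2)\cdot2e^{-8s}\le e^{-6}$. By Chebyshev's inequality, $\big|\|g\|^2-d\big|>3d/4$ has probability at most $32/(9d)$. Therefore
$$\mathbb P\big(g\in\mathcal C,\ \|g\|\ge\sqrt d/2\big)\ge0.99.\tag{7}$$

Put $p_g(x)=\Psi(x+g)-\Psi(x-g)$, and define
$$p(x)=d\sin\big(p_g(x)/d\big)\ \text{ if }g\in\mathcal C,\qquad p=0\ \text{ otherwise}.$$
Since $p_{-g}=-p_g$, the law of $p$ is symmetric.

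*Item 1.* By Lemma 4, $\nabla p_g$ is $2$-Lipschitz and $\|\nabla p_g\|\le2\|g\|$ everywhere. For $g\in\mathcal C$, the Lipschitz constant of $\nabla p=\cos(p_g/d)\nabla p_g$ is therefore at most $2+(4\sqrt d)^2/d=18$. Clearly $|p|\le d$.

*Item 2.* Fix $z\in Z$. For $g\in\mathcal C$, Lemma 4 gives $\|\nabla\Psi(z\pm g)\mp g\|\le8\sqrt s$. Consequently,
$$\|\nabla_g\,p_g(z)\|=\|\nabla\Psi(z+g)+\nabla\Psi(z-g)\|\le16\sqrt s,\tag{8}$$
$$\|\nabla_x\,p_g(z)\|=\|\nabla\Psi(z+g)-\nabla\Psi(z-g)\|\ge2\|g\|-16\sqrt s.\tag{9}$$
Let $\Pi$ be the Euclidean projection onto $\mathcal C$, which is odd and $1$-Lipschitz. By (8) and the convexity of $\mathcal C$, the function $\phi(g)=p_{\Pi g}(z)$ is $16\sqrt s$-Lipschitz on $\mathbb R^d$. It is odd, so its Gaussian mean is zero. Since $|p(z)|\le|\phi(g)|$, item 2 follows from (F1).

*Item 3.* Work on the event in (7). By (8) and $p_0=0$, we have $|p_g(z)|\le32\sqrt{sd}\le d$. Hence $\cos(p_g(z)/d)\ge1/2$. By (9), $\|\nabla_xp_g(z)\|\ge\sqrt d/2$. Thus $\|\nabla p(z)\|\ge\sqrt d/4$. ∎

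### A.4 Proof of Theorem 1

Take the reference function $f^\circ=0$. For the last assertion of the theorem, take $f^\circ(x)=L\|x\|^2/4$ instead. Consider the *reference run*, in which every query $(i,x)$ is answered by $f^\circ(x)$. In either case, its queries and output lie in a fixed set $Z$ of at most $2^r(Q+1)$ points. Lemma 1 therefore applies with $s$ from (2).

**The instance.** Let $p$ be given by Lemma 1, and set
$$\ell=\frac{14400}{L}\sqrt{\frac\epsilon d},\qquad \alpha=\frac{L\ell^2}{72}=\frac{C_0\epsilon}{Ld},\qquad P(x)=\alpha\,p(x/\ell),$$
where $C_0=14400^2/72$. Then $\nabla P$ is $L/4$-Lipschitz, $|P|\le C_0\epsilon/L$, and $\alpha\sqrt d/(100\ell)=2\sqrt\epsilon$.

Let every component equal $f=f^\circ+P$. Assumption 1 holds when $K\ge2C_0$. With the quadratic reference, $f$ is $L/4$-strongly convex. The oracle returns $f^\circ(x)$ if $|P(x)|\le\nu$, and $f(x)$ otherwise. Its error is at most $\nu$.

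**The perturbation is not observed.** Fix the algorithm's randomness. This fixes the queries and the output $\hat z$ of the reference run, independently of $p$. Let $\nu\ge C\alpha\sqrt{sq}$ with $C$ large.

If $\log(Q+1)>d$, then $s=q=d$, and $|P|\le\alpha d\le\nu$ everywhere. Otherwise, apply item 2 with $\lambda^2=\log(40Q)$ and take a union bound. With probability at least $0.95$, every reference query $z$ satisfies
$$|P(z)|\le46\alpha\sqrt{s\log(40Q)}\le\nu.$$
On this event, induction over the queries shows that the actual run equals the reference run.

**The output is not stationary.** By item 3 and symmetry, with probability at least $0.475$ we have both
$$\|\nabla P(\hat z)\|\ge2\sqrt\epsilon\qquad\text{and}\qquad\langle\nabla P(\hat z),\nabla f^\circ(\hat z)\rangle\ge0.$$
These imply $\|\nabla f(\hat z)\|^2\ge4\epsilon$. So the algorithm fails with probability at least $0.425$ over $p$. Averaging over its randomness, some fixed $p$ makes it fail with probability at least $0.425>1/3$. ∎

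## B Proofs for ZO-SPIDER-Had and ZO-SPIDER-Fit

### B.1 Auxiliary Lemma

**Lemma 5.** Let $\nabla f$ be $L$-Lipschitz, and let $A:\mathbb R^k\to\mathbb R^d$ be a linear isometry. For uniform $u\in\{\pm1\}^k$, put $w=Au/\sqrt k$ and
$$R(u)=D_wf(x)-\langle\nabla f(x),w\rangle.$$
Then
$$|R|\le\frac{L\delta}2,\qquad \mathbb ER^2\le\frac{4L^2\delta^2}{k},\qquad \mathbb P(|R|>\lambda)\le2\exp\Big(-\frac{k\lambda^2}{32L^2\delta^2}\Big).$$

*Proof.* The first bound is Taylor's inequality. Extend $R$ to $\mathbb R^k$ by the same formula. Then
$$\nabla R(u)=\frac{A^\top}{\sqrt k}\Big(\frac{\nabla f(x+\delta w)+\nabla f(x-\delta w)}2-\nabla f(x)\Big).$$
This gradient is $(L\delta/k)$-Lipschitz and has norm at most $L\delta/\sqrt k$ at sign vectors. Hence
$$|R(u)-R(u^j)|\le2|\partial_jR(u)|+2L\delta/k.$$
The triangle inequality in $\mathbb R^k$ gives $\sum_j(R(u)-R(u^j))^2\le16L^2\delta^2/k$. Since $R$ is odd, $\mathbb ER=0$, and (F2) gives the other two bounds. ∎

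### B.2 Proof of Lemma 2

Each of the $d'$ basis vectors has the form $Au/\sqrt k$ for a fixed isometry $A$. Noise changes each difference quotient by at most $\nu/\delta$. By orthonormality and Lemma 5, the mean-square error is at most
$$d'\Big(\frac{8L^2\delta^2}k+\frac{2\nu^2}{\delta^2}\Big).$$
The estimator uses $2d'$ queries, and $d'\le2d$. ∎

### B.3 Proof of Lemma 3

Put $\rho=\sqrt{\tau/(12d)}$. We first find isometries such that
$$\max_{j\le M}\big|\langle v,A_ju/\sqrt k\rangle\big|\ge\rho\|v\|\quad\text{for all }v\in\mathbb R^d,\ u\in\{\pm1\}^k.\tag{10}$$
For a single $u$, this is a familiar property of random polytopes (cf. Gluskin, 1989).

Let $g\sim N(0,I_d)$, and recall that $1\le\tau\le d$. Integrating the density over $\sqrt\tau\le|g_1|\le\sqrt\tau+1$ gives $\mathbb P(g_1^2\ge\tau)\ge2e^{-2\tau}/\sqrt{2\pi}$. Independently, $\sum_{j>1}g_j^2\le2d$ with probability at least $1/2$. On both events, $g_1^2/\|g\|^2\ge\tau/(3d)$. Thus, for a uniform unit vector $w$ and any fixed unit vector $v$,
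$$\mathbb P(|\langle v,w\rangle|\ge2\rho)\ge e^{-3\tau}.$$

Draw the $A_j$ independently and uniformly. For fixed $u$, the vectors $A_ju/\sqrt k$ are independent and uniform on the sphere. Take a $\rho$-net of the sphere with at most $(3/\rho)^d$ points. The probability that some $u$ and some net point have all $M$ absolute inner products below $2\rho$ is at most
$$2^d(3/\rho)^d\exp(-Me^{-3\tau})\le\big(6\sqrt{12d}\big)^d(21d)^{-d}<1.$$
Any choice outside this event satisfies (10).

Now let $R_j$ be the remainder of Lemma 5 for $f_i$ and $A_j$. At $v=\nabla f_i(x)$, the objective in (5) is at most $\max_j|R_j|+\nu/\delta$. The same bound holds at the minimizer. By (10),
$$\rho\,\|G_i(x,u)-\nabla f_i(x)\|\le2\big(\max_j|R_j|+\nu/\delta\big).\tag{11}$$
Lemma 5, a union bound over $M\le Q$ probes, and integration of the tail give
$$\mathbb E\max_jR_j^2\le CL^2\delta^2\min\{1,\log(Q+1)/k\}.$$

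This minimum is at most $2q/s$. Indeed, $s\le k+q$. If $k\le q$, then $1\le2q/s$. If $k>q$, then $q<d$, so $q=\log(Q+1)$ and $s\le2k$. Squaring (11) and using $\tau\ge\theta q$ completes the proof. ∎

### B.4 Proof of Theorem 2

The argument follows that of Ji et al. (2019), centered at the mean of the noisy estimator. Put $\zeta=\epsilon/162$ and $\bar G(x)=\mathbb E_{i,u}G_i(x,u)$. By Jensen's inequality, $\|\bar G-\nabla f\|^2\le\zeta$.

At the start $t_0$ of an epoch, the average of the sampled exact gradients has variance at most $\epsilon/36$, by the choice of $B$. The average of the estimation errors has variance at most $\zeta$. Hence
$$\mathbb E\|v_{t_0}-\bar G(x_{t_0})\|^2\le\epsilon/18+2\zeta.$$

Within an epoch, the increments of $v_t-\bar G(x_t)$ have conditional mean zero. Their conditional second moment is at most $(3L^2\|x_t-x_{t-1}\|^2+6\zeta)/b$. There are fewer than $b$ increments. Adding the bias of $\bar G$, we obtain
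$$\mathbb E\|v_t-\nabla f(x_t)\|^2\le\frac\epsilon9+18\zeta+\frac{6L^2}{b}\sum_{j=t_0+1}^t\mathbb E\|x_j-x_{j-1}\|^2.$$
Each $j$ appears for at most $b$ values of $t$, and $18\zeta=\epsilon/9$. Therefore
$$\sum_{t<T}\mathbb E\|v_t-\nabla f(x_t)\|^2\le\frac{2T\epsilon}9+6L^2\sum_{t<T}\mathbb E\|x_{t+1}-x_t\|^2.\tag{12}$$

Smoothness and the update rule give
$$\|\nabla f(x_t)\|^2\le8L\big(f(x_t)-f(x_{t+1})\big)+\|v_t-\nabla f(x_t)\|^2-12L^2\|x_{t+1}-x_t\|^2.$$
Summing over $t$ and using (12),
$$\mathbb E\|\nabla f(\hat x)\|^2\le\frac{8L\Delta}T+\frac{2\epsilon}9\le\frac\epsilon3.$$
The number of queries is at most $N(B\lceil T/b\rceil+2bT)=O(NQ_0/d)$. ∎

### B.5 Proofs of Corollaries 1 and 2

When all answers are zero, both estimators vanish and the iterate stays at $0$. Each query point is then determined by one sign vector, so both methods are $r$-bit algorithms. By Markov's inequality, the conclusion of Theorem 2 implies success with probability at least $2/3$.

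For Corollary 1, take $\delta^2=k\epsilon/(3240L^2d)$. At the stated noise level, Lemma 2 bounds the mean-square error by $20\epsilon/3240=\epsilon/162$. Theorem 2 applies with $N\le4d$.

For Corollary 2, the right inequality is Theorem 1. For the left one, take $\theta=\gamma/12$. Then
$$e^{3\tau}\le e^3(Q+1)^{\gamma/4},\qquad Q_0\le Q^{1/(1+\gamma)}\le Q^{1-\gamma/2}.$$
So ZO-SPIDER-Fit uses at most $CQ^{1-\gamma/4}\log(21Q)$ queries. Since $Q\ge K\ge K_\gamma$, this is at most $Q$ for a suitable $K_\gamma$. In particular, $M\le Q$. For a small absolute constant $c$, the choices
$$\delta^2=\frac{c\theta s\epsilon}{L^2d},\qquad \nu\le\frac{c\theta\epsilon\sqrt{sq}}{Ld}\tag{13}$$
make the bound of Lemma 3 at most $\epsilon/162$. Theorem 2 applies again. ∎

## C Proof of Theorem 3

Theorem 1 bounds the tolerance from above, so it remains to give the algorithms.

Apply the estimator (5) to $\tilde f=\frac1n\sum_i\tilde f_i$, which costs $n$ queries per value. Use $\theta=1/12$ and the choices (13), with $r$ replaced by $r'$. Here $r'=\lfloor r/4\rfloor$ in the first range and $r'=0$ in the second. In both cases $s$ changes by at most a constant factor. Moreover, $M\le CdQ^{1/4}\log(21d)\le Q$. The resulting estimator satisfies
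$$\mathbb E_u\|G(x,u)-\nabla f(x)\|^2\le\epsilon/162.\tag{14}$$

**Descent rule.** Suppose that at each iterate $x$ we have a vector $v$ with $\|v-\nabla f(x)\|\le\sqrt\epsilon/4$. If $\|v\|\le3\sqrt\epsilon/4$, output $x$, which then satisfies $\|\nabla f(x)\|^2\le\epsilon$. Otherwise move to $x-v/L$. This lowers $f$ by at least
$$\frac1L\Big(\frac{\|v\|^2}2-\frac{\sqrt\epsilon\,\|v\|}4\Big)\ge\frac{3\epsilon}{32L}.$$
The rule therefore stops within $T=\lceil11K\rceil$ iterations.

If $r'=0$, the estimator is deterministic and (14) supplies such a $v$. The cost is at most $2nMT\le Q$. This settles the second range.

**Reusing the seed.** For the first range, let $S$ be the power of two in $[12dT,24dT)$, and put $N=6dTS^2$. Draw pairwise independent uniform sign vectors $u_1,\dots,u_N$ once. A random affine map over the field with $2^\kappa$ elements, where $\kappa=\max\{k,\lceil\log_2N\rceil\}$, provides them from $2\kappa$ bits.

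At iteration $t$, draw a fresh uniform $\omega_t\in\{0,\dots,S-1\}$. With $h=\sqrt{\epsilon/d}/8$, define the coordinate-wise rounding
$$[y]_t=h\lfloor y/h+\omega_t/S\rfloor.$$
The algorithm runs the descent rule for at most $T$ iterations, using $v=\big[\frac1N\sum_jG(x,u_j)\big]_t$.

Compare it with the ideal run that uses $v=[\mathbb E_uG(x,u)]_t$. Rounding contributes an error of at most $h\sqrt d=\sqrt\epsilon/8$. By (14), the ideal run therefore always succeeds. Its iterate $x_t$ depends only on $\omega_0,\dots,\omega_{t-1}$, so it is independent of $\omega_t$ and of the $u_j$.

The two rounded vectors agree at $x_t$ unless one of the following occurs.

1. Some coordinate of $\mathbb E_uG(x_t,u)/h+\omega_t/S$ is at distance less than $1/S$ from an integer. This has probability at most $2d/S$.
2. The empirical mean is at distance at least $h/S$ from $\mathbb E_uG(x_t,u)$. By pairwise independence and (14), this has probability at most $\epsilon S^2/(162Nh^2)\le dS^2/N$.

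Hence the runs coincide except with probability at most $2dT/S+dTS^2/N\le1/3$.

The algorithm tosses at most $2\kappa+T\log_2S\le r/2+O(K\log(dK))\le r$ coins. Its number of queries is at most
$$2nMNT\le Cnd^4K^4Q^{1/4}\log(21d)\le CQ^{3/4}\log(21Q)\le Q.\qquad∎$$
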